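# The Gomory–Chvátal rank of integer-empty polytopes that miss few edges of the 0/1-cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Schulz proved that a polytope $P\subseteq[0,1]^n$ without integral points has Gomory–Chvátal rank $n$ if and only if it meets every edge of the cube. We show that the least number of edges that such a polytope must miss in order to have rank below $n-k$ is $(1+o(1))\binom nk$ for $k=o(n^{1/3})$, and $e^{o(k)}\binom nk$ for $1\le k=o(n)$. We also show that, for $1\le d\le (n+1)/2$, the smallest rank of an integer-empty polytope meeting all $d$-dimensional faces of the cube is exactly $n-2d+2$.

*Keywords:* Integer programming, Cutting planes, Gomory–Chvátal closure, Rank, Stability

## 1. Introduction

The Gomory–Chvátal rank of a polytope $P$ counts the rounds of Gomory–Chvátal cuts [4,11] that are needed to reach its integral hull $P_I$. For polytopes in $[0,1]^n$, Eisenbrand and Schulz [10] proved an upper bound of $O(n^2\log n)$, Rothvoß and Sanità [14] constructed examples of rank $\Omega(n^2)$, and a recent preprint of Del Pia [8] gives a quadratic upper bound. Conditions on the integral points of $P$ that guarantee constant rank were found in [1,7].

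If $P\subseteq[0,1]^n$ is *integer-empty*, i.e., $P_I=\emptyset$, then its rank is at most $n$ [2], and this value is attained [5]. Pokutta and Schulz [13] proved that the rank equals $n$ precisely when $P$ meets all $n2^{n-1}$ edges of the cube; necessity had been observed in [10]. We ask how far this hypothesis can be weakened. How many edges may $P$ miss before its rank can drop below $n-k$?

A first answer follows from [13]. If $P$ misses fewer than $2^k$ edges, then repeated halving yields a face of dimension $n-k$ without missed edges, so the rank is at least $n-k$. We are not aware of a better bound in the literature. This argument cannot be pushed much further: for $1\le k\le n/2$, a union bound shows that $O(k2^k\log n)$ random edges suffice to place a missed edge in every face of dimension $n-k$.

The true threshold is much larger. Let $M(n,k)$ be the least number of edges missed by an integer-empty polytope in $[0,1]^n$ of rank less than $n-k$. The result of [13] gives $M(n,0)=1$. We prove that

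$$
\Bigl(1-4\sqrt{k/n}\Bigr)^k\binom nk\;\le\;M(n,k)\;\le\;\Bigl(1+\frac{6k}n\Bigr)\binom nk
\qquad\text{for }1\le k\le \frac n{64}.
\tag{1}
$$

The two sides are asymptotically equal for $k=o(n^{1/3})$, and they differ by a factor of $e^{o(k)}$ for $k=o(n)$. We also replace edges by faces of dimension $d\le(n+1)/2$. Meeting all of them forces rank at least $n-2d+2$, and this is best possible. For fixed $d$ and $k=o(n^{1/3})$, the least number of such faces that must be missed to obtain rank below $n-2d+2-k$ is $\Theta(\binom nk)$.

Our lower bound protects half-integral points from cuts. This method is due to Chvátal, Cook, and Hartmann [5] and was developed further by Buresh-Oppenheim et al. [3]. The counting follows the recursion behind the Sauer–Shelah lemma [15,16] and its analogue for decision trees [9]. However, lower bounds for branching on variables do not carry over to cutting planes. For odd $n$, Jeroslow's polytope $\{x\in[0,1]^n\mid\sum_i x_i=n/2\}$ requires exponentially large branching trees [12], yet it has rank 1. The new ingredient is a parity lemma, which shows that cuts with arbitrary coefficients can disturb the recursion only rarely.

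Section 2 collects notation and known facts. In Section 3.1, we construct the polytopes that give the upper bounds. Section 3.2 treats polytopes that meet all faces of a given dimension. The parity lemma is proved in Section 3.3, and the main theorem in Section 3.4.

## 2. Preliminaries

All polytopes are rational. The *Gomory–Chvátal closure* of a nonempty polytope $P\subseteq\mathbb R^n$ is

$$
P':=\Bigl\{x\in\mathbb R^n \Bigm| ax\le\bigl\lfloor \max_{y\in P}ay\bigr\rfloor\text{ for all }a\in\mathbb Z^n\Bigr\},
$$

and $\emptyset':=\emptyset$. It is a polytope contained in $P$. We write $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. For an integer-empty polytope, the *rank* $\mathrm{rk}(P)$ is the least $t$ with $P^{(t)}=\emptyset$.

By a *face* we always mean a nonempty face of $[0,1]^n$, and a *$d$-face* is a face of dimension $d$. The polytope $P$ *misses* a face $F$ if $P\cap F=\emptyset$.

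**Lemma 2.1** (*[6, Lemma 6.33]*). *If $P\subseteq[0,1]^n$ is a polytope and $F$ is a face, then $(P\cap F)^{(t)}=P^{(t)}\cap F$ for all $t\ge0$.*

We use the sandwich theorem of Pokutta and Schulz in the following form.

**Lemma 2.2** (*cf. [13, Theorem 3.7]*). *Let $P\subseteq[0,1]^n$ be an integer-empty polytope, let $G$ and $H$ be opposite facets of a face $F$, and let $r\ge1$. If $\mathrm{rk}(P\cap G)\le r-1$ and $\mathrm{rk}(P\cap H)\le r$, then $\mathrm{rk}(P\cap F)\le r$.*

Indeed, $(P\cap F)^{(r-1)}$ misses $G$, so $(P\cap F)^{(r)}$ lies in $H$, and it is empty by Lemma 2.1.

For a face $F$, let $I(F)$ be the set of its free coordinates. Its *center* $c_F$ is the point of $F$ whose free coordinates all equal $\frac12$. For $i\in I(F)$ and $l\in\{0,1\}$, we put $F[i=l]:=F\cap\{x_i=l\}$. A vector $a\in\mathbb Z^n$ is *odd on $F$* if $\sum_{i\in I(F)}a_i$ is odd or, equivalently, if $ac_F\notin\mathbb Z$.

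A coordinate flip $x_i\mapsto1-x_i$, accompanied by $a_i\mapsto-a_i$, preserves oddness and all differences $ax-ay$. When comparing points with respect to a given vector $a$, we may therefore assume that $a\ge0$.

## 3. Integer-empty polytopes that miss few faces

For integers $d\ge1$ and $0\le k\le n-2d$, let $M_d(n,k)$ be the least number of $d$-faces missed by an integer-empty polytope $P\subseteq[0,1]^n$ with

$$
\mathrm{rk}(P)<n-2d+2-k.
$$

Thus $M_1(n,k)=M(n,k)$.

### 3.1. The polytopes $Q_{n,d,r}$

Let $p:=n-2d+1\ge0$ and $1\le r\le p+1$. For a 0/1-string $u$ of length at most $p$, let $H_u$ be the face obtained by fixing the initial coordinates to $u$. For a $d$-face $G$, let $u(G)$ be the longest such string with $G\subseteq H_{u(G)}$. We call $G$ *deleted* if $u(G)$ contains at least $r$ zeros. For example, an edge is deleted if at least $r$ of the coordinates preceding its free coordinate are fixed to 0.

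We choose a point $x^G$ in the relative interior of each $d$-face $G$. If $u(G)$ has length less than $p$, we take $x^G:=c_G$. Otherwise, $G$ fixes $d-1$ of the last $2d-1$ coordinates. If $q$ of these are fixed to 1, we set each free coordinate to $(d-\frac12-q)/d\in(0,1)$. In this case,

$$
x^G_{p+1}+\dots+x^G_n=d-\tfrac12. \tag{2}
$$

We define

$$
Q_{n,d,r}:=\mathrm{conv}\{x^G\mid G\text{ is a $d$-face that is not deleted}\}.
$$

**Lemma 3.1.** *The polytope $Q=Q_{n,d,r}$ is integer-empty, the $d$-faces that it misses are exactly the deleted ones, and $\mathrm{rk}(Q)\le r$.*

**Proof.** For every face $F$, the set $Q\cap F$ is the convex hull of the points $x^G$ for which $G\subseteq F$ and $G$ is not deleted. This gives the first two assertions.

Let $z(u)$ be the number of zeros in $u$. We show that

$$
\mathrm{rk}(Q\cap H_u)\le\max\{r-z(u),0\}
$$

by downward induction on the length of $u$. If $z(u)\ge r$, then every $d$-face in $H_u$ is deleted, and $Q\cap H_u=\emptyset$. So let $z(u)<r$. If $u$ has length $p$, then $Q\cap H_u$ lies in the hyperplane given by (2), and its rank is at most 1. If $u$ is shorter, we apply Lemma 2.2 to the facets $H_{u0}$ and $H_{u1}$ of $H_u$. The empty string yields $\mathrm{rk}(Q)\le r$. □

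Let $\gamma_d:=\binom{2d-1}{d}2^{d-1}$ be the number of $d$-faces of a $(2d-1)$-dimensional cube. Note that $\gamma_1=1$.

**Lemma 3.2.** *Let $0\le k\le n/36$ and $r=n-2d+1-k\ge1$. Then $Q_{n,d,r}$ misses at most $\gamma_d\,(1+6k/n)\binom nk$ faces of dimension $d$.*

**Proof.** Fix a string $u$ of length $p-i$. The number of $d$-faces $G$ with $u(G)=u$ is $\gamma_d$ if $i=0$. If $i\ge1$, the coordinate following $u$ must be free in $G$, so the number is $\binom{2d-2+i}{d-1}2^{d-1+i}$. This equals $2\gamma_d$ for $i=1$, and it grows by the factor $2(2d-1+i)/(d+i)\le4$ when $i$ increases by one. In all cases it is at most $4^i\gamma_d$.

Since $r=p-k$, these faces are deleted if and only if $u$ contains at most $k-i$ ones. With $\rho:=k/(n-k)$, we have $\binom n{k-j}\le\rho^j\binom nk$ for $0\le j\le k$. Hence the number of deleted faces is at most

$$
\gamma_d\sum_{i=0}^k4^i\sum_{j=i}^k\binom n{k-j}
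\le\frac{\gamma_d\binom nk}{(1-4\rho)(1-\rho)}
\le\frac{\gamma_d\binom nk}{1-5\rho}.
$$

Finally, $1/(1-5\rho)=1+5k/(n-6k)\le1+6k/n$. □

### 3.2. Polytopes that meet all $d$-faces

The following criterion isolates the rounding argument in [5, Lemma 7.2]; see also [13, Lemma 3.1].

**Lemma 3.3.** *Let $Q$ be a polytope and let $F$ be a face of positive dimension. Suppose that, for every $a\in\mathbb Z^n$ that is odd on $F$, there is an $x\in Q$ with $ax\ge ac_F+\frac12$. Then $c_F\in Q'$.*

**Proof.** We first show that $c_F\in Q$. Otherwise, some $a\in\mathbb Z^n$ satisfies $\max_{x\in Q}ax<ac_F$. Let $e_i$ be a unit vector with $i\in I(F)$. For a sufficiently large integer $K$, the vector $2Ka+e_i$ satisfies the same strict inequality and is odd on $F$, a contradiction.

Now let $a\in\mathbb Z^n$ be arbitrary. If $ac_F\in\mathbb Z$, then $ac_F\le\lfloor\max_{x\in Q}ax\rfloor$ because $c_F\in Q$. If not, then $ac_F+\frac12$ is an integer not exceeding $\max_{x\in Q}ax$, and the same inequality follows. □

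We will mostly apply the lemma with $x=c_G$ for a face $G\subseteq F$. Since $ac_G-ac_F\in\frac12\mathbb Z$, it is then enough to check that $ac_G>ac_F$.

**Lemma 3.4.** *Let $P\subseteq[0,1]^n$ be a polytope and let $F$ be a face with $\dim F\ge2d$. If $P$ meets all $d$-faces contained in $F$, then $c_F\in P^{(\dim F-2d+1)}$.*

**Proof.** We use induction on $\dim F$ and Lemma 3.3. Let $a$ be odd on $F$.

If $\dim F=2d$, we may assume that $I(F)=\{1,\dots,2d\}$ and $a_1\ge\dots\ge a_{2d}\ge0$. By assumption, there is an $x\in P\cap F$ with $x_1=\dots=x_d=1$. It satisfies

$$
ax-ac_F\ge\tfrac12\,(a_1+\dots+a_d-a_{d+1}-\dots-a_{2d}).
$$

The expression in parentheses is nonnegative and odd, and hence at least 1. Thus $c_F\in P'$.

If $\dim F>2d$, choose $i\in I(F)$ with $a_i\ne0$. One of the facets $G=F[i=l]$ satisfies $ac_G>ac_F$, and $c_G\in P^{(\dim F-2d)}$ by induction. □

**Theorem 3.5.** *Let $d\ge1$ and $n\ge2d-1$. The smallest rank of an integer-empty polytope $P\subseteq[0,1]^n$ that meets all $d$-faces is $n-2d+2$.*

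**Proof.** For $n=2d-1$, the lower bound holds because $P\neq\emptyset$. For $n\ge2d$, it follows from Lemma 3.4. If $r=n-2d+2=p+1$, no face is deleted, so $Q_{n,d,r}$ attains the bound by Lemma 3.1. □

For $d=1$, this is the sufficiency of the edge condition in [13].

### 3.3. The parity lemma

Suppose now that $F$ contains missed faces. To protect $c_F$ against an odd vector $a$, we have to pass to a subface whose center has a larger $a$-value. Passing to a facet costs one dimension for one round, and it makes progress if many missed faces stay behind in the opposite facet. Passing to a subface of codimension two wastes a dimension, which we can afford only if that subface contains very few missed faces.

The vector $a$ may rule out both kinds of progress. We show that this can happen only at certain *blocked* faces, and that we never have to move to a blocked facet.

Fix any family of faces, called *light*, such that every subface of a light face is light. For a face $F$, let

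$$
J(F):=\{i\in I(F)\mid F[i=0]\text{ or }F[i=1]\text{ is light}\}.
$$

We call $F$ *blocked* if $|J(F)|$ is odd and

$$
J(F[i=1-l])\subseteq J(F)\quad\text{whenever }F[i=l]\text{ is light}.
$$

**Lemma 3.6** (*Parity Lemma*). *Let $a\in\mathbb Z^n$ be odd on a face $F$. Then there is a face $G\subset F$ with $ac_G>ac_F$ such that one of the following holds:*

(i) *$G$ is light and $\dim G\ge\dim F-2$;*

(ii) *$G$ is a facet of $F$ and is not blocked. Moreover, if $F$ is not blocked, then the facet of $F$ opposite to $G$ is not light.*

**Proof.** We may assume that $a\ge0$ and that no face $G\subset F$ with $ac_G>ac_F$ satisfies (i). Let $S:=\{i\in I(F)\mid a_i>0\}$, and write $F_i:=F[i=1]$ for $i\in S$. Then $ac_{F_i}>ac_F$, so $F_i$ is not light.

Let $i\in S$ and $j\in J(F_i)$. The $a$-values of the centers of $F_i[j=1]$ and $F_i[j=0]$ differ from $ac_F$ by $\frac12(a_i+a_j)$ and $\frac12(a_i-a_j)$, respectively. The first difference is positive, so $F_i[j=1]$ is not light. Consequently,

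$$
F_i[j=0]\text{ is light}\quad\text{and}\quad a_j\ge a_i
\qquad\text{for all } i\in S,\ j\in J(F_i). \tag{3}
$$

In particular, $J(F_i)\subseteq S$.

Consider the directed graph on $S$ with an arc $i\to j$ whenever $j\in J(F_i)$. By (3), the coefficients of $a$ do not decrease along arcs, so they are constant on each strongly connected component. Since $\sum_{i\in S}a_i$ is odd, some component has odd cardinality. Choose such a component $K$ from which no other component of odd cardinality can be reached. Let $R\supseteq K$ be the set of vertices reachable from $K$. It consists of $K$ and components of even cardinality, so $|R|$ is odd.

*Claim 1. For every $i\in K$, the facet $F_i$ is not blocked.*

Suppose that $F_i$ is blocked. Let $j\in J(F_i)$, and let $j\to h$ be an arc with $h\ne i$. By (3), the face $F_j[h=0]$ is light, and so is its subface $F_i[j=1][h=0]$. Hence $h\in J(F_i[j=1])$. Since $F_i[j=0]$ is light and $F_i$ is blocked, it follows that $h\in J(F_i)$.

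Thus no arc leaves the set $\{i\}\cup J(F_i)$. All its elements are reachable from $i$, so this set equals $R$. But then $|J(F_i)|=|R|-1$ is even, contradicting the assumption that $F_i$ is blocked.

*Claim 2. If $F[i=0]$ is light for every $i\in K$, then $F$ is blocked.*

The assumption gives $K\subseteq J(F)$. As subfaces of light faces are light, we have

$$
J(F)\setminus\{h\}\subseteq J(F_h)\qquad\text{for all }h\in S. \tag{4}
$$

Applying (4) to some $h\in K$ shows that $J(F)\subseteq R$. By (4), every $h\in R\setminus K$ would also have an arc into $K$, and would therefore belong to the component $K$. Hence $R=K=J(F)$, and $|J(F)|$ is odd. For $i\in J(F)$, the facet $F_i$ is not light, and $J(F_i)\subseteq R=J(F)$. Thus $F$ is blocked.

If $F$ is blocked, we take $G:=F_i$ for any $i\in K$. Otherwise, Claim 2 provides an $i\in K$ for which $F[i=0]$ is not light, and we take $G:=F_i$. In both cases, (ii) holds by Claim 1. □

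### 3.4. The general case

Fix a polytope $P\subseteq[0,1]^n$ and an integer $d\ge1$. Let $b(F)$ be the number of $d$-faces contained in $F$ that $P$ misses. This number cannot increase when we pass to a subface. In fact,

$$
b(F[i=0])+b(F[i=1])\le b(F)\qquad\text{for all }i\in I(F). \tag{5}
$$

We will call a face light if $b$ is below a threshold. Changing the threshold changes the blocked faces, so we keep it fixed for $L+1$ consecutive steps. By the parity lemma, only the first of these steps can fail to make progress. This leads to the numbers

$$
W(N,k):=\sum_{i=0}^k\binom NiL^i,
$$

which satisfy $W(N,k)=W(N-1,k)+L\,W(N-1,k-1)$ for $N,k\ge1$.

**Theorem 3.7.** *Let $L\ge1$ and $N,k\ge0$ be integers. If $F$ is a face with*

$$
\dim F\ge2d+k+N(L+1)\qquad\text{and}\qquad b(F)<W(N,k),
$$

*then $c_F\in P^{(\dim F-2d+1-k)}$.*

**Proof.** Call a face $F$ *$k$-safe* if it satisfies the conclusion. We use induction on $N$, for all $k$ simultaneously. If $N=0$ or $k=0$, then $W(N,k)=1$. Hence $b(F)=0$, and Lemma 3.4 applies.

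Now let $N,k\ge1$, and put

$$
D:=2d+k+(N-1)(L+1),\qquad \sigma:=W(N-1,k),\qquad \tau:=W(N-1,k-1).
$$

Call a face $G$ light if $b(G)<\tau$. The induction hypothesis gives two facts:

(A) Every face $G$ with $\dim G\ge D$ and $b(G)<\sigma$ is $k$-safe.

(B) Every light face $G$ with $\dim G\ge D-1$ is $(k-1)$-safe.

We derive a third one:

(C) If $\dim F\ge D+1$ and every facet of $F$ satisfying Lemma 3.6(ii) is $k$-safe, then $F$ is $k$-safe.

To see this, let $q:=\dim F-2d-k$, let $a$ be odd on $F$, and let $G$ be the face provided by Lemma 3.6. In case (i), fact (B) yields

$$
c_G\in P^{(\dim G-2d+2-k)}\subseteq P^{(q)}.
$$

In case (ii), the facet $G$ is $k$-safe, which again means that $c_G\in P^{(q)}$. Lemma 3.3 now gives $c_F\in P^{(q+1)}$, and (C) follows.

Next, we show for $t=0,\dots,L$ that a face $F$ is $k$-safe if

$$
F\text{ is not blocked},\qquad \dim F\ge D+t,\qquad b(F)<\sigma+t\tau. \tag{6}
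$$

For $t=0$, this follows from (A). Let $t\ge1$, and let $G$ be a facet of $F$ satisfying Lemma 3.6(ii). Then $G$ is not blocked, and the opposite facet is not light. By (5),

$$
b(G)\le b(F)-\tau<\sigma+(t-1)\tau.
$$

So $G$ satisfies (6) for $t-1$ and is $k$-safe by induction on $t$. By (C), the face $F$ is $k$-safe.

Finally, let $F$ be as in the theorem, so that $\dim F\ge D+L+1$ and $b(F)<\sigma+L\tau$. Every facet of $F$ that is not blocked satisfies (6) for $t=L$. One more application of (C) completes the proof. □

For instance, the choice $d=k=N=1$ and $L=n-4$ gives $M(n,1)\ge n-3$ for $n\ge5$. On the other hand, $Q_{n,1,n-2}$ misses $n$ edges in direction $n$, two edges in direction $n-1$, and no others. Hence

$$
n-3\le M(n,1)\le n+2.
$$

We can now prove our main result. The case $d=1$ is (1).

**Theorem 3.8.** *Let $1\le d\le n/4$ and $1\le k\le n/64$. Then*

$$
\Bigl(1-\frac{2d-2}n-4\sqrt{\frac kn}\,\Bigr)^{k}\binom nk
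\;\le\;M_d(n,k)\;\le\;
\gamma_d\Bigl(1+\frac{6k}n\Bigr)\binom nk .
$$

**Proof.** The upper bound follows from Lemmas 3.1 and 3.2.

For the lower bound, let $s:=\sqrt{kn}$, so that $8k\le s\le n/8$. Put

$$
n':=n-2d-k,\qquad N:=\lceil s\rceil,\qquad L:=\lfloor n'/N\rfloor-1.
$$

We have $n'\ge n/2-k\ge4s-s/8\ge2N$. Thus $L\ge1$, and $2d+k+N(L+1)\le n$.

Let $P$ be an integer-empty polytope that misses fewer than $W(N,k)$ faces of dimension $d$. By Theorem 3.7, the center of the cube lies in $P^{(n-2d+1-k)}$, so $\mathrm{rk}(P)\ge n-2d+2-k$. Therefore,

$$
M_d(n,k)\ge W(N,k)\ge\binom NkL^k\ge\frac{\bigl((N-k)L\bigr)^k}{k!}.
$$

Using $L\ge n'/N-2$, $s\le N\le s+1$, and $k+4\le s$, we obtain

$$
\begin{aligned}
(N-k)L&\ge\Bigl(1-\frac kN\Bigr)(n'-2N)\;\ge\; n'-2N-\frac{kn}N\\
&\ge n-(2d-2)-3s-(k+4)\;\ge\; n-(2d-2)-4s\;>\;0.
\end{aligned}
$$

The claim follows because $n^k/k!\ge\binom nk$. □

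For $d=1$, the factor on the left is at least $1-4k^{3/2}/\sqrt n$. It is also at least $2^{-k}$ throughout the range of the theorem, and it is $e^{-o(k)}$ when $k=o(n)$. These estimates determine the largest possible loss of rank for a given number of missed edges.

**Corollary 3.9.** *Let $\kappa(n,m)$ be the maximum of $n-\mathrm{rk}(P)$ over all integer-empty polytopes $P\subseteq[0,1]^n$ that miss at most $m$ edges.*

(a) *Let $\varepsilon>0$ be fixed, and let $1\le k=o(n^{1/3})$. If $n$ is sufficiently large and $(1+\varepsilon)\binom n{k-1}\le m\le(1-\varepsilon)\binom nk$, then $\kappa(n,m)=k$.*

(b) *If $k\to\infty$ and $k=o(n)$, then $\kappa\bigl(n,\binom nk\bigr)=(1+o(1))k$.*

**Proof.** By definition, $\kappa(n,m)\le j$ if and only if $m<M(n,j)$. In (a), Theorem 3.8 and $M(n,0)=1$ give $M(n,k-1)\le m<M(n,k)$.

In (b), we have $M(n,k-1)\le2\binom n{k-1}\le\binom nk$ for large $n$, so $\kappa(n,\binom nk)\ge k$. For fixed $0<\varepsilon<1$, $h:=\lceil\varepsilon k\rceil$, and large $n$,

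$$
M(n,k+h)\ge4^{-k}\binom n{k+h}\ge4^{-k}\Bigl(\frac{n-2k}{2k}\Bigr)^{h}\binom nk>\binom nk .
$$

Hence $\kappa(n,\binom nk)\le k+\lceil\varepsilon k\rceil$. □

The construction of Section 3.1 also limits what can be deduced from the proportion of edges that a polytope meets. Let $0<\varepsilon\le\frac12$ and $r=\lceil(\frac12+\varepsilon)n\rceil$. The polytope $Q_{n,1,r}$ has rank at most $r$, and it misses an edge only if at least $r$ of the fixed coordinates of that edge are 0. By Hoeffding's inequality, these edges form a fraction of at most $e^{-2\varepsilon^2n}$. Meeting a $1-o(1)$ fraction of all edges therefore cannot force a rank above $(\frac12+o(1))n$. We do not know whether it forces rank $(\frac12-o(1))n$, as Theorem 3.7 does not reach this range. For $d\ge2$, the gap of a factor $\gamma_d$ in Theorem 3.8 also remains to be closed.
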